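# Automated Model Selection on Finite Mixtures: A Short Proof in the Well-Separated Case and Its Limits under Weak Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Ma proved that, for an identifiable family and a well-separated true mixture of finite entropy, global maximization of the asymptotic harmony function recovers the true components and gives every extra component zero weight. We derive this theorem from one chain of inequalities, which compares the harmony function with the largest weighted component and then uses only $\ln t\le t-1$. The same elementary inequality gives Ma's weak-overlap estimate with an explicit constant. We also examine his informal conclusion that model selection remains correct under weak overlap. It fails for general identifiable families. For Gaussian mixtures with fixed dimension and fixed numbers of true and fitted components, we prove that the extra weights tend to zero with the overlap, although they need not equal zero.

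## I. Introduction

A finite mixture is usually fitted without knowing how many components generated the data. Xu's Bayesian Ying-Yang (BYY) harmony learning [1] starts with too many components and maximizes a harmony function, with the aim of driving the unnecessary mixing proportions to zero. This behavior is called automated model selection (AMS).

Ma [2] justified it in the large-sample limit. His main theorem establishes AMS for identifiable families when the true components are well-separated. The proof splits the harmony function into a log likelihood and a posterior entropy. It bounds each term by a result from information theory, extracts the two equality conditions, and then considers three cases in order to exclude repeated components. It is the simplest earlier proof known to us. A second theorem in [2] bounds the entropy term under weak overlap by splitting the domain of integration.

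Several related criteria have been studied. Lu et al. [3] analyze model selection by an entropy regularized likelihood. Baudry [4] studies the harmony objective under the name of conditional classification likelihood. The largest weighted component, which is our main tool, is familiar from classification likelihood methods [5], [6], [7]. Coretto and Hennig [8] show that the components of a constrained population likelihood maximizer match sufficiently separated subpopulations.

In this paper, we leave the harmony function undivided and bound it by the largest weighted component. A single equality condition then gives both the correct density and the absence of repeated components. The decomposition, the two information-theoretic bounds and the case analysis are no longer needed. The ingredients are classical, and our use of $\ln t\le t-1$ is borrowed from the textbook proof of Gibbs' inequality [9]. What we contribute is the shorter route to Ma's theorem.

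Section II fixes the notation. Section III contains the complete proofs of Theorems 1 and 2 of [2], under the same hypotheses. Section IV, which those proofs do not use, treats the weak-overlap AMS claim that [2] argues informally. Section V concludes. We do not revisit the separate analysis in [2] of the size of the estimation bias.

## II. The Harmony Function on Finite Mixtures

Let $q(x|\theta)$ be a family of probability densities with respect to a measure $\mu$ on $R^n$. All integrals are with respect to $\mu$, and functions equal almost everywhere are identified. For a mixture $\Theta_k=\{\alpha_j,\theta_j\}_{j=1}^k$, with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$, write

$$g_j=\alpha_jq(\cdot|\theta_j),\qquad g=\sum_j g_j,\qquad M=\max_j g_j,\qquad p_j=g_j/g .$$

The true mixture $\Theta^*=\{\alpha_j^*,\theta_j^*\}_{j=1}^{k^*}$ has distinct components with positive proportions. Its weighted components are denoted by $f_j$, its density by $f$, and its posterior probabilities by $p_j^*$.

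The asymptotic harmony function, given by Eqs. (4) and (9) of [2], is

$$H(\Theta_k)=\int f\,h,\qquad h=\sum_{j:\,g_j>0}p_j\ln g_j. \tag{1}$$

Here $h=-\infty$ where $g=0$, and a product with a zero factor is zero. We assume that

$$B=\int f\ln f$$

is finite. This is implicit in [2]: if $B$ is infinite, all positive reweightings of the true components have the same infinite harmony.

The mixtures are *discriminant*, or identifiable, if a mixture of distinct components with positive proportions is determined by its density, up to the order of the components.

A mixture is *well-separated* if its posterior probabilities take only the values 0 and 1. This says that at most one $g_j$ is positive at each point, that is, $M=g$.

We use $\ln t\le t-1$ in the form

$$a\ln(b/a)\le b-a\quad(a,b\ge0),\qquad\text{with equality only if }a=b. \tag{2}$$

## III. Asymptotic Properties of the Harmony Function

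### A. The AMS Property in the Well-Separated Case

**Theorem 1** (Ma [2]). Suppose that the mixtures are discriminant, $\Theta^*$ is well-separated, and $B$ is finite. Then $\Theta_k$ globally maximizes $H$ if and only if it consists of $\Theta^*$, in some order, together with $k-k^*\ge0$ components of proportion zero.

**Proof:** An average is at most its largest term, so $h\le\ln M$. By (2) and $M\le g$,

$$H(\Theta_k)-B\;\le\;\int f\ln\frac Mf\;\le\;\int(M-f)\;\le\;\int(g-f)\;=\;0. \tag{3}$$

The mixtures listed in the theorem have $h=\ln f$, so they attain the maximum $B$.

Conversely, equality in the last two inequalities forces $f=M=g$. Since $M=g$, the components with positive proportions live on disjoint sets, so they are distinct. Since $g=f$, discriminance identifies them and their proportions with $\Theta^*$. **Q. E. D.**

The inequalities in (3) hold pointwise between the integrands. They therefore also show that $H$ is always well defined in $[-\infty,B]$, whether or not $\Theta^*$ is well-separated.

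### B. The Harmony of the True Mixture in the Weak-Separated Case

The average overlap measure used in [2] is

$$e=\max_{i,j}e_{ij},\qquad e_{ij}=\int f\,\big|(\delta_{ij}-p_i^*)p_j^*\big| .$$

Since $f_j=p_j^*f$, we have $H(\Theta^*)=B+H_2(\Theta^*)$, where $H_2(\Theta^*)=\int f\sum_jp_j^*\ln p_j^*$. Ma's second theorem states that $H_2(\Theta^*)\ge-\nu-O(e)$ for a small $\nu>0$. We prove an explicit form.

**Theorem 2.** For every true mixture and every $0<\nu\le k^*$,

$$H_2(\Theta^*)\ge-\nu-k^*e\ln(k^*/\nu). \tag{4}$$

**Proof:** Put $t=\nu/k^*$. For $0\le p\le1$, two applications of (2) give

$$p\ln\frac1p-p(1-p)\ln\frac1t=p\cdot p\ln\frac1p+(1-p)\cdot p\ln\frac tp\le p(1-p)+(1-p)(t-p)\le t .$$

Set $p=p_j^*$, integrate against $f$, and sum over $j$, using $\int fp_j^*(1-p_j^*)=e_{jj}\le e$. **Q. E. D.**

For $e>0$, the choice $\nu=k^*e$ gives

$$0\le B-H(\Theta^*)\le k^*e\,\big(1+\ln(1/e)\big), \tag{5}$$

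which tends to zero with $e$.

## IV. Analysis of the Maximum Harmony Estimates under Weak Overlap

After his Theorem 2, Ma argues informally that under weak overlap a global maximizer stays close to $\Theta^*$ and still has $k^*$ components. To examine this, we keep a remainder in (3), as in the standard comparison of the Kullback–Leibler and Hellinger distances. By (2),

$$f\ln(M/f)=2f\ln(\sqrt{fM}/f)\le2\sqrt{fM}-2f.$$

Since $\int f=\int g$, it follows that

$$B-H(\Theta_k)\ge\int(\sqrt f-\sqrt M)^2+\int(g-M). \tag{6}$$

### A. Failure for General Discriminant Families

**Proposition 1.** There is a discriminant family containing true mixtures with proportions $(\frac12,\frac12)$ and $e\to0$ for which, for any $k\ge2$, every global maximizer has one proportion tending to 1.

**Proof:** For each $\delta\in\{1/4,1/5,\dots\}$, put $\eta=\delta+\delta^2$. On a triple of integers reserved for this $\delta$, with counting measure, define

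$$q_1=(1-\delta,\delta,0),\qquad q_2=(0,\delta,1-\delta),\qquad q_3=\Big(\frac{1-\eta}2,\eta,\frac{1-\eta}2\Big).$$

The family of all these densities is linearly independent, hence discriminant. Take $f=(q_1+q_2)/2$, for which $e=\delta/4$.

Deleting components on other triples and renormalizing increases any finite value of $H$. Thus maximizers use only $q_1,q_2,q_3$, and they exist by compactness. Comparing a maximizer $\Theta_k$ with the single component $q_3$, we get

$$B-H(\Theta_k)\le\int f\ln\frac f{q_3}\le\int f\Big(\frac f{q_3}-1\Big)=\frac{\delta^4}{\eta(1-\eta)}\le2\delta^3 .$$

Let $g_j$ be the largest weighted component at the middle point. All three densities are at least $\delta$ there, so $g-M\ge\delta(1-\alpha_j)$ at that point. Now (6) gives $\alpha_j\ge1-2\delta^2$. **Q. E. D.**

### B. The Approximate AMS Property for Gaussian Mixtures

For nonnegative integrable functions, write $\langle u,v\rangle=\int\min(u,v)$. Gaussians have the following property, which the preceding family lacks.

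**Lemma 1.** For each $c>0$ there is $c'=c'(c,n)>0$ with the following property. If $u,v,w$ are Gaussian densities on $R^n$ multiplied by weights in $[0,1]$, and $\langle u,v\rangle\ge c$ and $\langle u,w\rangle\ge c$, then $\langle v,w\rangle\ge c'$.

**Proof:** All three weights are at least $c$. After an affine change of variables, $u\le\phi$, where $\phi$ is the standard Gaussian density.

Consider a sequence of Gaussian densities $q$ with parameters $(m,\Sigma)$. If the least eigenvalue of $\Sigma$ tends to zero, then $q$ concentrates on slabs of vanishing $\phi$-mass. If that eigenvalue stays away from zero and $|m|+\|\Sigma\|\to\infty$, then $q\to0$ pointwise. In both cases $\langle\phi,q\rangle\to0$.

Hence $\langle\phi,q\rangle\ge c$ confines $(m,\Sigma)$ to a compact set of nondegenerate parameters. On the unit ball, $v$ and $w$ are therefore bounded below by a positive constant depending only on $c$ and $n$. **Q. E. D.**

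**Theorem 3.** Fix $n$ and $k\ge k^*$. Consider a sequence of true Gaussian mixtures on $R^n$ with $k^*$ components and $e\to0$. For each of them, let $\Theta_k$ be a Gaussian mixture with $H(\Theta_k)\ge H(\Theta^*)$, such as a global maximizer. Put $f_j=0$ and $\alpha_j^*=0$ for $j>k^*$. Then, after relabeling the fitted components,

$$|\alpha_j-\alpha_j^*|\le\|g_j-f_j\|_1\to0,\qquad j=1,\dots,k. \tag{7}$$

**Proof:** By (5), both integrals in (6) tend to zero, for $\Theta_k$ and also for $\Theta^*$. The Cauchy–Schwarz inequality gives

$$\|f-g\|_1\le2\|\sqrt f-\sqrt M\|_2+\int(g-M)\to0 .$$

For $i\ne j$ we have $\min(g_i,g_j)\le g-M$, so $\langle g_i,g_j\rangle\to0$. Likewise $\langle f_i,f_j\rangle\to0$.

It suffices to obtain (7) along a further subsequence of any given subsequence. We may thus assume that the $k\times k$ matrix $(\langle f_i,g_j\rangle)$ converges. By Lemma 1, its limit has at most one nonzero entry in each row and each column. Relabel the $g_j$ so that the limit is diagonal. Then

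$$\alpha_j^*=\langle f_j,f\rangle\le\|f-g\|_1+\sum_l\langle f_j,g_l\rangle=\langle f_j,g_j\rangle+o(1).$$

Symmetrically, $\alpha_j\le\langle f_j,g_j\rangle+o(1)$. Hence $\|g_j-f_j\|_1=\alpha_j+\alpha_j^*-2\langle f_j,g_j\rangle\to0$. **Q. E. D.**

In particular, suppose that the true proportions stay above some $a>0$. Discarding the fitted components whose proportions fall below any fixed threshold in $(0,a)$ then eventually leaves exactly $k^*$ components.

### C. Nonzero Extra Proportions for Gaussian Mixtures

The threshold cannot be replaced by zero.

**Proposition 2.** Fix 60 distinct lines through the origin of $R^2$. Let $f$ be the equal-weight mixture of the 60 centered Gaussians with variance $L$ along one of these lines and $1/L$ across it. Then $e\to0$ as $L\to\infty$. However, for all large $L$ and all $k>60$, no mixture with at most 60 positive proportions maximizes $H$ over the $k$-component Gaussian mixtures.

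**Proof:** The components concentrate in disjoint double cones. Thus $e_{ij}\le\langle f_i,f_j\rangle\to0$ for $i\ne j$, and $e_{jj}=\sum_{i\ne j}e_{ij}\to0$.

Suppose that such maximizers exist along a sequence $L\to\infty$, and write each with 60 components. Theorem 3 gives $\|g_j-f_j\|_1\to0$. In linear coordinates that standardize $f_j$, the compactness shown in Lemma 1 implies that the parameters of $g_j$ converge to those of $f_j$. Hence $g_j(0)/f_j(0)\to1$. The values $f_j(0)$ are all equal, so with $I=-\sum_jp_j\ln p_j$ we obtain

$$r:=f(0)/g(0)\to1,\qquad I(0)\to\ln60>4 .$$

Fix an $L$ in the sequence for which $r\,(I(0)/2-1)>1$.

Add the weighted component $u(x)=g(0)\exp(-|x|^2/2\sigma^2)$, whose mass is $w=2\pi\sigma^2g(0)$, and divide all weights by $1+w$. Put $s=u/g$. The function $h$ changes from $\ln g-I$ to

$$\ln g+\frac{s\ln s-I}{1+s}-\ln(1+w),$$

so $H$ changes by

$$\Delta=\int f\,\frac{s(\ln s+I)}{1+s}\,dx-\ln(1+w).$$

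Substitute $x=\sigma z$ and let $\sigma\to0$, so that $s\to\exp(-|z|^2/2)$. Since $g(x)\ge c\exp(-C|x|^2)$ for some $c,C>0$, we have $s\le C'\exp(-|z|^2/4)$ for small $\sigma$. As $f$ and $I$ are bounded, the integrand is $O(\sqrt s)$. Dominated convergence, followed by the radial substitution $t=\exp(-|z|^2/2)$, gives

$$\frac\Delta w\to r\int_0^1\frac{\ln t+I(0)}{1+t}\,dt-1\ge r\Big(\frac{I(0)}2-1\Big)-1>0 .$$

Thus $\Delta>0$ for small $\sigma$, contradicting maximality. **Q. E. D.**

## V. Conclusions

Ma's AMS theorem for discriminant, well-separated mixtures follows from the chain (3) and its equality condition $f=M=g$. His weak-overlap estimate follows from the same elementary inequality for the logarithm. Weak overlap and discriminance alone do not guarantee correct selection. For Gaussian mixtures with fixed $n$, $k^*$ and $k$, the extra proportions do tend to zero with the overlap, but they need not be exactly zero.
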